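\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{The Delay-Energy Limit of Relay Network Coding with Many Users and Symmetric Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A broadcast relay can save energy by holding packets until they can be coded together. The resulting delay-energy trade-off is well studied for two users. We determine it for a large number $N$ of users, each of which sends unicast packets to every other user and knows in advance only its own packets. The traffic is stationary, independent and identically distributed across pairs of users, and symmetric in the two directions. We allow every causal zero-error code whose schedule does not depend on the payloads, including nonlinear codes and codes with unbounded memory.

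Let $E_N(D)$ be the least number of transmissions per packet at mean delay $D>0$. We prove that $E_N(D)\ge(1+E_2(D))/3$ for every $N$, with equality in the limit $N\to\infty$. XORs of two packets attain the limit. For Poisson flows of rate $\lambda$, the limit is $\frac12+\frac16\max_{k\ge1}(k-2\lambda D)/k^2$. In that case the backlog needed to approach $2/3$ of a transmission per packet has its threshold at order $N^{3/2}$, and any fixed further saving needs a backlog of order $N^2$.
\end{abstract}

\section{Introduction}

Network coding \cite{Ahlswede} lets one wireless transmission serve several receivers. When two users exchange packets through a relay, a single XOR delivers a packet to each of them, and the relay spends half as much energy \cite{Wu}. With random arrivals this saving has a price, because a packet must wait for a partner.

For two users the price is well understood. Chen, Letaief and Cao \cite{Chen} studied the delay-energy trade-off in discrete time, and He and Yener \cite{He} analyzed a first-come-first-serve relay in continuous time. Zeng and Chen \cite{Zeng} introduced Enhanced Network Coding (ENC) and found the piecewise linear curve that is optimal among ENC policies for Poisson flows of equal rate. Hsu et al.\ \cite{Hsu} proved that threshold policies are optimal in a Markov decision model. Hsu \cite{Hsu2} treated adversarial arrivals.

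Much less is known when a relay switches traffic among $N$ users. Clearing even one batch of packets is then an index coding problem. Neely, Tehrani and Zhang \cite{Neely} formulated this broadcast relay model and scheduled a prescribed set of codes, notably cyclic codes, which deliver a cycle of $k$ packets in $k-1$ transmissions. Cyclic codes clear a batch optimally for at most four users and for planar demand graphs \cite{Yu}, but they can fail with six users \cite{Neely}. These optimality proofs use the acyclic subgraph bound \cite{BarYossef,Neely}, which is too weak for large $N$. On a random tournament of demands it gives $1/2+o(1)$ transmissions per packet, whereas cyclic codes need at least $2/3$. Nor can one take for granted that simple schemes are optimal for multiple unicasts: the corresponding conjecture for undirected networks is false \cite{Zhang}.

In this paper, we find the trade-off for large $N$ without prescribing a family of codes. We assume stationary traffic that is i.i.d.\ across pairs of users and symmetric in the two directions. We allow all causal zero-error codes with payload-independent schedules. If $E_N(D)$ is the least energy per packet at mean delay $D>0$, then
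\begin{equation}
E_N(D)-\frac12\;\ge\;\frac13\Big(E_2(D)-\frac12\Big)\quad\text{for every }N,\qquad\text{with equality as }N\to\infty. \label{eq:intro}
\end{equation}
Thus coding across pairs removes exactly two thirds of the energy penalty for finite delay, at every positive delay. For Poisson traffic the limit is the ENC curve with its excess energy divided by three, and the relative error in the excess energy is $O(N^{-1/4})$, uniformly over all delays bounded away from zero. For the same traffic we show that the energy has a plateau at $2/3$, which begins at a backlog of order $N^{3/2}$ and ends at order $N^2$.

The main step is a converse that holds on every arrival sequence. A code that delivers $n$ packets needs at least $(2n-\nu)/3$ transmissions, where $\nu$ is the largest number of disjoint pairs of packets that travel in opposite directions between the same two users and whose waiting intervals overlap. The closest earlier tool is the transcript inequality of Liu, Li and Li \cite{Liu}, which charges two hops to every session with nonadjacent endpoints in an undirected network. Our case $\nu=0$ is a relay counterpart of that bound. Like \cite{Liu}, which follows \cite{Data}, we expand entropies in time order. What the delay problem requires in addition is the term $\nu$ with its sharp coefficient. Through this term, an arbitrary $N$-user code can be compared with a two-user queue. The exponents $2$ and $3/2$ also occur for two-way and three-way exchanges in dynamic barter markets \cite{Anderson}, where no coding is involved.

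Section~\ref{sec:model} gives the model. Section~\ref{sec:analysis} constructs the code, proves the converse and reduces it to a two-user queue. Section~\ref{sec:optimal} derives the optimal trade-off, with and without packet loss. Section~\ref{sec:num} lists numerical values.

\section{System Model}
\label{sec:model}

Users $1,\dots,N$ communicate through a relay. Each packet $p$ has one source, one destination, an arrival time $a_p$ at the relay, and a payload $X_p$ of $\ell$ bits. Payloads are uniform, mutually independent, and independent of the arrivals. Users do not overhear each other. Every user receives every relay transmission without error. As in \cite{Zeng}, transmissions take no time and headers are not charged. Broadcasting $\ell$ bits costs one unit of energy.

The \emph{traffic} of a pair $\{i,j\}$ consists of its two arrival processes, $i\to j$ and $j\to i$. Throughout we assume the following.
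\begin{enumerate}
\item The traffic of a pair is stationary, with mean rate $\lambda\in(0,\infty)$ in each direction.
\item Its law is unchanged when the two directions are exchanged.
\item Different pairs have independent traffic with a common law that does not depend on $N$.
\end{enumerate}
This covers renewal, bursty and long-range dependent arrivals. It also covers flows whose rates are drawn independently from a common distribution. By \emph{Poisson traffic} we mean $N(N-1)$ independent Poisson processes of rate $\lambda$.

\begin{defn}
A \emph{code} with horizon $T$ serves the packets that arrive in $(0,T]$. Its schedule specifies the times, lengths and encoding maps of the transmissions, and a delivery time $d_p\in[a_p,T]$ for each packet. The schedule up to time $t$ depends only on the arrival pattern up to time $t$ and on independent randomness of the relay. It is known to the users. A transmission may be any function of the payloads that have arrived. The destination of $p$ must recover $X_p$ without error from the transmissions up to time $d_p$ and from its own packets $q$ with $a_q\le d_p$.
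\end{defn}

Let $n$ be the number of packets and $L$ the total energy. The energy per packet is $\Ex L/\Ex n$, and the mean delay is $\Ex\sum_p(d_p-a_p)/\Ex n$. We define $E_N(D)$ as the infimum of the energy per packet over all $T$, all $\ell$, and all codes with mean delay at most $D$. By stationarity, repeating a code gives a policy for all time with the same averages. Mean delay $D$ corresponds to a mean backlog of
\begin{equation*}
B=N(N-1)\lambda D
\end{equation*}
undelivered packets.

\begin{defn}
A \emph{two-way policy} is a code for two users that XORs two opposite packets as soon as both are present, and may forward waiting packets uncoded at any time. The packets forwarded uncoded are its \emph{leftovers}. If their number is $U$, the leftover fraction is $\Ex U/\Ex n$. We write $u(D)$ for the infimum of this fraction over two-way policies with mean delay at most $D$.
\end{defn}

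Loss-free ENC policies, with the queue emptied at time $T$, are two-way policies. Any code can be replaced, with probability $\theta$, by immediate forwarding. Hence
\begin{equation}
E_N((1-\theta)D)\le E_N(D)+\theta,\qquad u((1-\theta)D)\le u(D)+\theta. \label{eq:cont}
\end{equation}
Both functions are nonincreasing, so both are continuous for $D>0$.

\section{Delay-energy Trade-off Analysis}
\label{sec:analysis}

We first show what a relay gains from having many users. We then show that no code gains more.

\subsection{Why Code Across Pairs?}

Suppose that $X$, $X'$ and $X''$ travel $1\to2$, $2\to3$ and $3\to1$. From $X\oplus X'$ and $X'\oplus X''$, each of the three users recovers all three packets. This is the cyclic code of length three \cite{Neely}, and it costs $2/3$ per packet. With many users, almost every leftover soon lies in such a triangle of leftovers.

A \emph{fractional packing} of a digraph assigns nonnegative weights to its directed triangles so that each arc carries total weight at most one. Its \emph{deficit} is the number of arcs minus three times the total weight. For $N\ge3$, put $\delta_N=2/\sqrt{N-2}$.

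\begin{lem}
\label{lem:pack}
Consider a random digraph on $N\ge3$ vertices in which each arc is present with probability $\alpha$ and different unordered pairs are independent. It has a fractional packing, with weights in $\{1,1/2,\dots,1/N\}$, whose expected deficit is at most $N(N-1)\min\{\alpha,\delta_N\}$.
\end{lem}
\begin{IEEEproof}
Assume $\alpha>0$ and let $\mu=(N-2)\alpha^2$. The degree of an arc is the number of directed triangles containing it. For a triangle $\Delta$, let $t_\Delta$ be the maximum of $\lceil\mu\rceil$ and the degrees of its three arcs. The weights $1/t_\Delta$ form a fractional packing.

Given that $\Delta$ is present, each of the three degrees is one plus a binomial variable whose mean and variance are at most $\mu$. The largest of the three absolute deviations has expectation at most $\sqrt{3\mu}$. Thus
\begin{equation*}
\Ex[t_\Delta\mid\Delta\text{ present}]\le1+\mu+\sqrt{3\mu}\le(1+\sqrt\mu)^2.
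\end{equation*}
The expected number of triangles is $N(N-1)\alpha\mu/3$. By Jensen's inequality, the expected deficit is at most
\begin{equation*}
N(N-1)\alpha\Big(1-\frac{\mu}{(1+\sqrt\mu)^2}\Big)\le N(N-1)\alpha\min\Big\{1,\frac2{\sqrt\mu}\Big\},
\end{equation*}
which is the stated bound.
\end{IEEEproof}

Take a two-way policy with horizon $T$, and divide $(0,T]$ into windows of length $\tau$. The \emph{two-stage code} works as follows.
\begin{enumerate}
\item Each pair runs an independent copy of the policy. A fair coin decides which user plays which role. Leftovers are set aside instead of being forwarded.
\item At the end of a window, its leftovers are sorted into layers. Layer $r$ contains the $r$th leftover of each ordered pair that has one. Each layer is packed by Lemma~\ref{lem:pack}. A triangle of weight $1/t$ codes pieces of $\ell/t$ bits from its three packets, where $\ell$ is chosen to make these lengths integers. The remaining bits are sent uncoded.
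\end{enumerate}

\begin{lem}
\label{lem:code}
Suppose that the policy has mean delay $D'$ and leftover fraction $u'$. Let $M_m$ be the number of leftovers of a fixed ordered pair in window $m$. The two-stage code has mean delay at most $D'+u'\tau$, and its energy per packet is at most
\begin{equation}
\frac12+\frac{u'}6+\frac1{3\lambda T}\sum_{m=1}^{T/\tau}\sum_{r\ge1}\min\{\Pr(M_m\ge r),\delta_N\}. \label{eq:code}
\end{equation}
\end{lem}
\begin{IEEEproof}
Only leftovers wait longer than under the policy, each by at most $\tau$. With $U$ leftovers in all and total deficit $F$, the energy is
\begin{equation*}
\frac{n-U}2+\frac23(U-F)+F=\frac n2+\frac U6+\frac F3.
\end{equation*}
Layer $r$ of window $m$ satisfies the hypothesis of Lemma~\ref{lem:pack} with $\alpha=\Pr(M_m\ge r)$. Take expectations and divide by $\Ex n=N(N-1)\lambda T$.
\end{IEEEproof}

\subsection{Energy Consumption of an Arbitrary Code}

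Fix a code, its arrival pattern and the relay's randomness. Only the payloads remain random. Two packets are \emph{opposite} if the source of each is the destination of the other. They \emph{meet} if they are opposite and the intervals $[a_p,d_p]$ and $[a_q,d_q]$ intersect. Let $\nu$ be the size of a maximum matching in the graph that joins packets which meet.

We measure entropy in units of $\ell$ bits. Let $X$ be the collection of all payloads and $Y$ the whole broadcast. Let $X_{vw}=X_{wv}$ collect the payloads exchanged by users $v$ and $w$, in both directions. Let $W_v=(X_{vw})_{w\ne v}$ collect those sent or wanted by $v$. Since $Y$ is a function of $X$ and has a fixed length,
\begin{equation}
L\ge H(Y)=n-H(X\mid Y). \label{eq:saving}
\end{equation}
Given $Y$, the packets sent by $v$ determine $W_v$. Each packet has one source, so
\begin{equation}
\sum_vH(W_v\mid Y)\le n. \label{eq:own}
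\end{equation}

\begin{thm}
\label{thm:path}
For every code, every arrival pattern and every outcome of the relay's randomness,
\begin{equation}
L\ge\frac{2n-\nu}3=\frac n2+\frac{n-2\nu}6. \label{eq:path}
\end{equation}
If $N=2$, then also $L\ge n-\nu$.
\end{thm}
\begin{IEEEproof}
The meeting graph is bipartite: put a packet $i\to j$ on one side or the other according to whether $i<j$. By K\"onig's theorem, some set $C$ of $\nu$ packets contains at least one of any two packets that meet. Let $C_{vw}$ be the part of $X_{vw}$ that belongs to $C$. Fix an ordering of all packets by arrival time, with ties broken arbitrarily. By the choice of $C$,
\begin{equation}
p,q\notin C\text{ opposite and }a_p\le a_q\quad\Longrightarrow\quad d_p<a_q. \label{eq:sep}
\end{equation}
Below, $Z$ denotes $Y$ together with any collection of payloads.

\emph{Step 1.} We show that
\begin{equation}
\sum_vH(W_v\mid Z)\le\sum_{\{v,w\}}\big[H(X_{vw}\mid Z)+H(C_{vw}\mid Z)\big]. \label{eq:step1}
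\end{equation}
Expand $H(W_v\mid Z)$ by the chain rule, beginning with the packets in $C$. Together they contribute at most $\sum_wH(C_{vw}\mid Z)$. List the other packets in time order, placing a packet $q$ sent by $v$ at time $a_q$ and a packet $p$ wanted by $v$ at time $d_p$. At equal times, sent packets come first and follow the fixed arrival order.

A wanted packet $p\notin C$ contributes zero. Indeed, every packet that $v$ sent by time $d_p$ precedes it, and $Z$ includes $Y$.

Now take a packet $q\notin C$ sent from $v$ to $w$. Let $P_q$ collect the payloads in $X_{vw}$ that are outside $C$ and precede $q$ in arrival order. All of them precede $q$ in the list of $v$. This is clear for those sent by $v$, and it follows from \eqref{eq:sep} for those sent by $w$. So $q$ contributes at most $H(X_q\mid Z,C_{vw},P_q)$.

Sum over $v$. Each packet outside $C$ is now counted once, at its source. By the chain rule, the terms of a pair $\{v,w\}$ add up to
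\begin{equation*}
2H(C_{vw}\mid Z)+H(X_{vw}\mid Z,C_{vw})=H(C_{vw}\mid Z)+H(X_{vw}\mid Z).
\end{equation*}
This proves \eqref{eq:step1}.

\emph{Step 2.} Define the nonnegative potential
\begin{equation*}
\Phi(Z)=\sum_vH(W_v\mid Z)+\sum_{\{v,w\}}H(C_{vw}\mid Z).
\end{equation*}
Suppose that $W_w$ is added to $Z$. The term $H(W_w\mid Z)$ and the terms $H(C_{vw}\mid Z)$, $v\ne w$, fall to zero. For $v\ne w$, the term $H(W_v\mid Z)$ falls by $I(W_v;W_w\mid Z)$, which is at least $H(X_{vw}\mid Z)$. No term increases. Therefore
\begin{equation*}
\Phi(Z)-\Phi(Z,W_w)\ge H(W_w\mid Z)+\sum_{v\ne w}\big[H(X_{vw}\mid Z)+H(C_{vw}\mid Z)\big].
\end{equation*}
Summing over $w$ counts each pair twice, so \eqref{eq:step1} gives
\begin{equation}
\sum_w\big[\Phi(Z)-\Phi(Z,W_w)\big]\ge3\sum_wH(W_w\mid Z). \label{eq:step2}
\end{equation}

\emph{Step 3.} A user with $H(W_w\mid Z)=0$ contributes zero to both sides of \eqref{eq:step2}. Hence, if $H(X\mid Z)>0$, there is a user $w$ with $H(W_w\mid Z)>0$ and
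\begin{equation*}
\Phi(Z)-\Phi(Z,W_w)\ge3H(W_w\mid Z)=3\big[H(X\mid Z)-H(X\mid Z,W_w)\big].
\end{equation*}
Start from $Z=Y$ and add such variables $W_w$ one at a time. After at most $N$ steps, $X$ is determined. The inequalities telescope, and \eqref{eq:own} yields
\begin{equation*}
3H(X\mid Y)\le\Phi(Y)\le n+\nu.
\end{equation*}
With \eqref{eq:saving}, this proves \eqref{eq:path}.

Finally let $N=2$. A packet $p\notin C$ is determined by $Y$ and the opposite packets $q$ with $a_q\le d_p$. Each such $q$ either lies in $C$ or does not meet $p$, in which case it arrived before $p$. By induction on arrival time, $Y$ and the payloads in $C$ determine $X$. Thus $H(X\mid Y)\le\nu$.
\end{IEEEproof}

The bound \eqref{eq:path} is attained both by a single XOR and by a single triangle, so neither coefficient can be improved.

\subsection{Queuing Model}

The matching that defines $\nu$ is chosen with knowledge of the future. We now show that a causal two-way policy pairs at least as many packets with no larger backlog. The argument is a discrete form of the minimality of the two-sided regulator \cite{Harrison}, with moving barriers.

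\begin{lem}
\label{lem:queue}
Every $N$-user code with mean delay at most $D$ satisfies $\Ex(n-2\nu)\ge u(D)\,\Ex n$.
\end{lem}
\begin{IEEEproof}
Fix a pair $\{i,j\}$, with $n_{ij}$ packets and matching number $\nu_{ij}$. Count packets $i\to j$ as positive and packets $j\to i$ as negative. Let $S(t)$ be the signed number of arrivals up to time $t$. Let $Q^+(t)$ and $Q^-(t)$ count the packets of each sign with $a_p\le t<d_p$ under the given code.

We define a policy with signed queue $R(t)$ and $R(0)=0$. At each arrival or delivery time $t$, it first XORs all the opposite pairs that it can. This leaves the signed queue $R(t-)+S(t)-S(t-)$. It then forwards the fewest packets needed to bring the queue into the interval
\begin{equation*}
J(t)=[-Q^-(t),Q^+(t)].
\end{equation*}
Let $U_{ij}$ be its number of leftovers. We have $R(T)=0$, and the total waiting time is $\int|R|\,dt\le\int(Q^++Q^-)\,dt$.

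Fix a maximum matching for the pair. Let $R'(t)$ be the signed number of matched packets that have arrived by time $t$ while their partners have not. Such a packet is still undelivered, because it meets its partner. Hence $R'(t)\in J(t)$. Moreover, the jump of $R'$ at time $t$ is the signed number of matched arrivals at $t$.

The distance $|R-R'|$ starts at zero. Before forwarding, it grows at time $t$ by at most the number of unmatched arrivals at $t$. Each forwarded packet then reduces it by one, since $R$ moves toward an interval that contains $R'$. The distance is never negative, so
\begin{equation}
U_{ij}\le n_{ij}-2\nu_{ij}. \label{eq:reg}
\end{equation}

A two-user relay can run this policy. It picks $\{i,j\}$ uniformly at random, uses its real arrivals as the traffic of that pair, and simulates the traffic of the other pairs and the schedule of the code. This is causal, and the simulation has the correct law because the pairs are i.i.d. The result is a two-way policy with mean delay at most $D$ and leftover fraction $\Ex\sum_{\{i,j\}}U_{ij}/\Ex n$. This fraction is at least $u(D)$. Summing \eqref{eq:reg} completes the proof.
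\end{IEEEproof}

\section{Optimal Delay-energy Trade-off}
\label{sec:optimal}

We now combine the code and the converse. We treat general loss-free traffic first, then Poisson traffic, and finally packet loss.

\subsection{Loss-free Scenario}

\begin{thm}
\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, for every $D>0$,
\begin{equation*}
E_2(D)=\frac12+\frac{u(D)}2,\qquad E_N(D)\ge\frac12+\frac{u(D)}6\quad(N\ge2),\qquad\lim_{N\to\infty}E_N(D)=\frac12+\frac{u(D)}6.
\end{equation*}
In particular, \eqref{eq:intro} holds.
\end{thm}
\begin{IEEEproof}
Take expectations in Theorem~\ref{thm:path} and apply Lemma~\ref{lem:queue}. This gives the lower bound for every $N$. Since $n-\nu=n/2+(n-2\nu)/2$, it also gives $E_2(D)\ge(1+u(D))/2$. A two-way policy with leftover fraction $u'$ has energy $(1+u')/2$ per packet, so this last bound is an equality.

Let $\varepsilon>0$. By \eqref{eq:cont}, some two-way policy has mean delay $D'<D$ and leftover fraction at most $u(D)+\varepsilon$. Choose $\tau\le D-D'$ dividing its horizon, and apply Lemma~\ref{lem:code}. The number of windows and the laws of the $M_m$ do not depend on $N$, and $\sum_r\Pr(M_m\ge r)=\Ex M_m<\infty$. By dominated convergence, the last term of \eqref{eq:code} tends to zero as $N\to\infty$. Now let $\varepsilon\to0$.
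\end{IEEEproof}

The limit can be attained without splitting packets. Kahn \cite{Kahn} proved that for each $\varepsilon>0$ there is a $\delta>0$ with the following property. If a $3$-uniform hypergraph has a fractional matching of total weight $\omega$ that puts joint weight at most $\delta$ on every two vertices, then it has a matching of size at least $(1-\varepsilon)\omega$. In Lemma~\ref{lem:pack}, two arcs share at most one triangle, whose weight is at most $1/\mu$. For each fixed layer with $\alpha>0$, this tends to zero. Packing whole packets therefore loses a vanishing fraction of each layer, and dominated convergence applies as before.

\subsection{Poisson Traffic}

For $x\ge0$ and integers $k\ge0$, define
\begin{equation*}
\psi(x)=\max_{j=1,2,\dots}\frac{j-x}{j^2},\qquad x_k=\frac{k(k+1)}{2k+1}.
\end{equation*}
The line with $j=k+1$ passes through $(x_k,\frac1{2k+1})$ and $(x_{k+1},\frac1{2k+3})$. The slopes increase with $j$, so $\psi$ is the linear interpolation of these points. This is the ENC curve of \cite{Zeng}. For completeness, we check that it is optimal among all two-way policies.

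\begin{lem}
\label{lem:poisson}
For Poisson traffic and $D>0$, we have $u(D)=\psi(2\lambda D)$.
\end{lem}
\begin{IEEEproof}
The policy with threshold $k$ forwards a packet whenever the queue would exceed $k$. Its signed queue has the uniform stationary law on $\{-k,\dots,k\}$. As $T\to\infty$, its leftover fraction tends to $1/(2k+1)$ and its mean delay tends to $x_k/(2\lambda)$. A random choice between neighboring thresholds, together with \eqref{eq:cont}, gives $u(D)\le\psi(2\lambda D)$.

For the converse, fix $j\ge1$. Let $V$ be the even function on the integers with $V(0)=0$ and
\begin{equation*}
V(z+1)-2V(z)+V(z-1)=(j-|z|)^+.
\end{equation*}
Its increments have absolute value at most $j/2+(j-1)+\dots+1=j^2/2$. Let $R$ be the signed queue of any two-way policy. Arrivals change $V(R)$ at the mean rate $\lambda(j-|R|)^+$, and each leftover lowers $V(R)$ by at most $j^2/2$. Since $R(0)=R(T)=0$,
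\begin{equation*}
\frac{j^2}2\,\Ex U\ge\lambda\,\Ex\int_0^T(j-|R(t)|)\,dt\ge\lambda T(j-2\lambda D).
\end{equation*}
Now use $\Ex n=2\lambda T$.
\end{IEEEproof}

The excess energy tends to zero as $D$ grows. It is therefore useful to have an error bound that is relative and uniform in large $D$.

\begin{thm}
\label{thm:poisson}
There is an absolute constant $c$ such that, for Poisson traffic, all $N\ge3$ and all $D>0$,
\begin{equation*}
\frac{\psi(2\lambda D)}6\le E_N(D)-\frac12\le\frac{\psi(2\lambda D)}6\Big[1+c\Big(N^{-1/4}+\frac1{\lambda D\sqrt N}\Big)\Big].
\end{equation*}
\end{thm}
\begin{IEEEproof}
The lower bound follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:poisson}. For the upper bound, note that on $[x_k,x_{k+1}]$ the slope of $\psi$ is $-1/(k+1)^2$ and
\begin{equation}
\frac1{3(k+1)}\le\psi\le\frac1{k+1}. \label{eq:psi}
\end{equation}
Hence $1/\psi$ is Lipschitz with constant $9$.

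Put $x=2\lambda D$ and $\eta=\min\{x,N^{-1/4},1/2\}$. By continuity, some $y\in[0,x]$ satisfies $y+\eta/(4\psi(y))=x$. The Lipschitz bound gives
\begin{equation}
\psi(y)\le(1+9\eta/4)\,\psi(x). \label{eq:shift}
\end{equation}
Choose $k$ with $y\in[x_k,x_{k+1}]$. In the two-stage code, use the mixture of thresholds $k$ and $k+1$ that attains the point $(y,\psi(y))$, and set
\begin{equation*}
\lambda\tau=\eta(k+1)^2/8.
\end{equation*}
Let $T\to\infty$ through multiples of $\tau$. Emptying the queues at time $T$ affects at most $k+1$ packets per pair and has no effect in the limit. By Lemma~\ref{lem:code} and \eqref{eq:psi}, the limiting mean delay, multiplied by $2\lambda$, is at most
\begin{equation*}
y+2\lambda\tau\psi(y)\le y+\frac{\eta}{4\psi(y)}=x.
\end{equation*}

We next bound the number $M$ of leftovers in one direction during one window. Let $K\in\{k,k+1\}$ be the threshold of the pair and $S$ its signed arrival count. Suppose that $k+1$ positive leftovers occur. If no negative leftover occurs between them, then $S$ rises by $k+1$ from just before the first to just after the last. Otherwise some negative leftover is directly followed by a positive one, and between the two $S$ rises by $2K+1\ge k+1$. In either case $S$ moves at least $(k+1)/2$ from its starting value.

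From any stopping time, Doob's inequality bounds the probability of such a move within time $\tau$ by $8\lambda\tau/(k+1)^2=\eta$. The strong Markov property then gives $\Pr(M\ge j(k+1))\le\eta^j$ for all $j\ge1$. Consequently,
\begin{equation*}
\sum_{r\ge1}\min\{\Pr(M\ge r),\delta_N\}\le2(k+1)\delta_N+(k+1)\sum_{j\ge2}\eta^j\le2(k+1)(\delta_N+\eta^2).
\end{equation*}
By \eqref{eq:psi}, the last term of \eqref{eq:code} is in the limit at most $16\psi(y)(\delta_N/\eta+\eta)$. Using \eqref{eq:cont} and \eqref{eq:shift}, we obtain
\begin{equation*}
E_N(D)-\frac12\le\frac{\psi(x)}6\Big(1+\frac{9\eta}4\Big)\Big[1+96\Big(\frac{\delta_N}\eta+\eta\Big)\Big].
\end{equation*}
The choice of $\eta$ gives the theorem.
\end{IEEEproof}

\subsection{Small Backlogs}

The limit curve tends to $2/3$ as $D\to0$, although a relay with Poisson arrivals and zero delay saves nothing. The transition occurs at delays that vanish with $N$. To locate the point where the energy reaches $2/3$, we show that triangles are necessary for it.

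\begin{lem}
\label{lem:free}
Consider a batch of $n$ packets, and a broadcast $Y$ of fixed length from which each user, knowing its own packets, can recover those it wants. Join two users if a packet travels between them. Suppose that this undirected graph has no triangle and that no two packets are opposite. Then $L\ge(17-6\ee)n$, where $17-6\ee=0.6903\ldots$
\end{lem}
\begin{IEEEproof}
All entropies in this proof are conditioned on $Y$. Give the users independent uniform ranks in $[0,1]$, and let $A_t$ be the set of users with rank below $t$. Expectations are over the ranks. For a set $A$, write $W_A=(W_w)_{w\in A}$, and let $X_{v,A}$ collect the variables $X_{vw}$ over the neighbors $w\in A$ of $v$. Direct each edge from source to destination, and put
\begin{align*}
f(t)&=\sum_v\Ex H(W_v\mid W_{A_t\setminus\{v\}}),\\
g(t)&=\sum_{v\to w}\Ex H(X_{vw}\mid W_{A_t\setminus\{v,w\}}),\\
\gamma(t)&=\sum_{v\to w}\Ex H(X_{vw}\mid X_{w,A_t\setminus\{v\}}).
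\end{align*}
The chain rule in rank order gives $H(X)=\int_0^1f$. It also gives
\begin{equation}
\Ex H(X_{v,A_t}\mid Z)=\sum_{w\sim v}\int_0^t\Ex H(X_{vw}\mid Z,X_{v,A_s\setminus\{w\}})\,ds \label{eq:rank}
\end{equation}
for any collection $Z$ of payloads selected independently of the ranks of the neighbors of $v$.

We derive three inequalities. First, $W_v$ is determined by its outgoing edges, and the edge $v\to w$ is known when $w\in A_t$. Subadditivity gives
\begin{equation}
f(t)\le(1-t)g(t). \label{eq:a}
\end{equation}

Second, $H(W_v\mid W_{A_t\setminus\{v\}})\le H(W_v)-H(X_{v,A_t})$. Sum over $v$, and apply \eqref{eq:own} and \eqref{eq:rank} with $Z$ empty. The destination ends of the edges contribute $\gamma(s)$ to the integrand, and the source ends contribute at least $g(s)$. Thus
\begin{equation}
f(t)\le n-\int_0^t(\gamma(s)+g(s))\,ds. \label{eq:b}
\end{equation}

Third, let $Z_v$ collect the variables $W_z$ for those $z\in A_t$ that are neither $v$ nor adjacent to $v$. Then
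\begin{equation*}
H(W_v\mid W_{A_t\setminus\{v\}})\le H(W_v\mid Z_v)-H(X_{v,A_t}\mid Z_v).
\end{equation*}
Since there is no triangle, $Z_v$ contains $X_{w,A_t\setminus\{v\}}$ for each neighbor $w$ of $v$. Bounding $W_v$ by its outgoing edges gives $\sum_v\Ex H(W_v\mid Z_v)\le\gamma(t)$. In \eqref{eq:rank} with $Z=Z_v$, everything conditioned on is part of $W_{A_t\setminus\{v,w\}}$. Each edge has two ends, so $\sum_v\Ex H(X_{v,A_t}\mid Z_v)\ge2tg(t)$. Hence
\begin{equation}
f(t)\le\gamma(t)-2tg(t). \label{eq:c}
\end{equation}

By \eqref{eq:c} and \eqref{eq:a}, we have $\gamma+g\ge f+(1+2t)g\ge\kappa f$, where $\kappa(t)=(2+t)/(1-t)$. Then \eqref{eq:b} becomes
\begin{equation}
f(t)+\int_0^t\kappa(s)f(s)\,ds\le n. \label{eq:volterra}
\end{equation}
Define
\begin{equation*}
G(t)=\frac{\int_t^1(1-s)^3\ee^s\,ds}{(1-t)^3\ee^t}=(1-t)\int_0^1(1-y)^3\ee^{(1-t)y}\,dy.
\end{equation*}
This function decreases from $G(0)=6\ee-16$ to $G(1)=0$, and it satisfies $-G'+\kappa G=1$. Multiply \eqref{eq:volterra} by $-G'(t)$ and integrate over $[0,1]$. The result is $\int_0^1f\le(6\ee-16)n$. The lemma follows from \eqref{eq:saving}.
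\end{IEEEproof}

\begin{thm}
\label{thm:regimes}
Consider Poisson traffic. Let $N\to\infty$, let $D$ depend on $N$, and put $B=N(N-1)\lambda D$.
\begin{enumerate}
\item If $B=o(N)$, then $E_N(D)\to1$.
\item If $B=o(N^{3/2})$, then $\liminf E_N(D)\ge17-6\ee>2/3$.
\item If $B/N^{3/2}\to\infty$ and $B=o(N^2)$, then $E_N(D)\to2/3$.
\item If $B/N^2\to b\in(0,\infty)$, then $E_N(D)\to\frac12+\frac16\psi(2b)<2/3$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Parts 3 and 4 follow from Theorem~\ref{thm:poisson}.

For parts 1 and 2, divide time into windows of length $\tau$ with an independent uniform offset. The expected fraction of packets that are not delivered in their arrival window is at most $D/\tau$. Take any set of packets that arrive and are delivered in one window, and fix all other payloads to zero. The earlier transmissions are then constant. The transmissions in the window must therefore clear this set as a batch.

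For part 2, omit each packet that has an opposite packet, or lies in an undirected triangle, among the arrivals of its window. The expected fraction omitted is at most $\lambda\tau+N(2\lambda\tau)^2$. Lemma~\ref{lem:free}, applied in each window, gives
\begin{equation*}
E_N(D)\ge(17-6\ee)\big(1-D/\tau-\lambda\tau-4N\lambda^2\tau^2\big).
\end{equation*}
Since $\lambda D\sqrt N\to0$, we can choose $\tau$ so that $D/\tau\to0$ and $\lambda\tau\sqrt N\to0$.

For part 1, take $\lambda\tau=1/(2N)$ and omit each packet that lies on a directed cycle among the arrivals of its window. The expected fraction omitted is at most $\sum_{m\ge1}N^{m-1}(\lambda\tau)^m=1/N$. A batch with no directed cycle needs one transmission per packet \cite{BarYossef,Neely}. Hence $E_N(D)\ge1-2N\lambda D-1/N$. Immediate forwarding gives $E_N(D)\le1$.
\end{IEEEproof}

The end of the plateau also has a bound for finite $N$. Since $\psi(x)\ge1-x$, a code with energy $2/3-\varepsilon$ per packet must keep a mean backlog of at least $3\varepsilon N(N-1)$ packets under Poisson traffic.

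\subsection{Non-loss-free Scenario}

We return to the general traffic of Section~\ref{sec:model} and allow the schedule to discard packets. For a discarded packet, $d_p$ is the time of discarding, and its waiting time counts toward the mean delay. Let $E_N(D,\xi)$ be the least energy per arriving packet when the expected number discarded is at most $\xi\,\Ex n$.

\begin{thm}
For $D>0$, $0\le\xi\le1$ and every $N\ge2$,
\begin{equation*}
E_N(D,\xi)\ge\frac{1-\xi}2+\frac{(u(D)-\xi)^+}6.
\end{equation*}
The right side is the limit of $E_N(D,\xi)$ as $N\to\infty$.
\end{thm}
\begin{IEEEproof}
Fix the discarded payloads to zero. Let $n'$ be the number of delivered packets and $\nu'\le\nu$ their matching number. Theorem~\ref{thm:path} gives $L\ge n'/2+(n'-2\nu')/6$. The quantity $n'-2\nu'$ is nonnegative and is at least $(n-2\nu)-(n-n')$. Lemma~\ref{lem:queue} still applies, because its proof uses only the times $a_p$ and $d_p$. Taking expectations proves the bound with the actual loss fraction in place of $\xi$. The bound decreases in that fraction, so it holds with $\xi$.

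For achievability, use the two-stage code from the proof of Theorem~\ref{thm:main}, with leftover fraction $u'$. If $\xi<u'$, discard each leftover independently with probability $\xi/u'$ before forming the layers. The hypothesis of Lemma~\ref{lem:pack} is preserved, and the energy per packet tends to $(1-u')/2+2(u'-\xi)/3=(1-\xi)/2+(u'-\xi)/6$. If $\xi\ge u'$, discard all leftovers, and discard XOR pairs at random to bring the loss fraction to $\xi$. The energy per packet is then $(1-\xi)/2$.
\end{IEEEproof}

\section{Numerical Results}
\label{sec:num}

Table~\ref{tab:values} evaluates the formulas for Poisson traffic at the first corner points. The last column gives the delay that a relay needs in order to reach the many-user energy if it codes each pair separately. That relay must use the threshold $3k+1$ in place of $k$.

\begin{table}[h]
\centering
\caption{Exact values for Poisson traffic}
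\label{tab:values}
\begin{tabular}{ccccc}
\hline
Threshold $k$ & $\lambda D$ & $E_2(D)$ & $\lim_{N}E_N(D)$ & $\lambda D$ with pairs coded separately\\
\hline
$0$ & $0^+$ & $1$ & $2/3$ & $1/3$\\
$1$ & $1/3$ & $2/3$ & $5/9$ & $10/9$\\
$2$ & $3/5$ & $3/5$ & $8/15$ & $28/15$\\
$3$ & $6/7$ & $4/7$ & $11/21$ & $55/21$\\
\hline
\end{tabular}
\end{table}

As $x\to\infty$ we have $\psi(x)\sim1/(4x)$. To reach energy $1/2+\varepsilon$ with small $\varepsilon$, separate coding of pairs therefore needs a delay asymptotic to $1/(16\lambda\varepsilon)$. No code, for any $N$, has a delay below $(1-o(1))/(48\lambda\varepsilon)$. By Theorem~\ref{thm:poisson}, the two-stage code attains this constant up to a factor $1+O(N^{-1/4})$.

\section{Conclusions}

We determined the delay-energy trade-off of a broadcast relay in the limit of many users, for stationary traffic that is symmetric and i.i.d.\ across pairs. It is asymptotically optimal to run an optimal two-way policy on each pair and to clear the leftovers in triangles. Nonlinear coding, packet splitting and coding across time give no further gain in the limit. The converse holds for every number of users, and its entropy bound holds on every arrival sequence.

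Two questions remain open. One is the exact curve for a fixed $N\ge3$. The other is the exact limit for Poisson traffic at backlogs from order $N$ to order $N^{3/2}$, where we have given only bounds.

\end{document}
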